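# Nested Envelopes in Cutting-Plane Methods for Hidden Convex Optimization and Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the query complexity of hidden convex optimization up to a constant factor in the exponent. The objective is a function of $d$ variables that becomes convex after a smooth change of variables, which is unknown and never observed. Existing methods need a number of queries polynomial in $1/\varepsilon$, whereas convex functions need only $\mathrm{poly}(d,\ln(1/\varepsilon))$. We show that, for $d^{C}\le 1/\varepsilon\le e^{d}$, the complexity is
$$d^{\,\Theta(\ln\log_d(1/\varepsilon))}.$$
The upper bound is attained by a deterministic algorithm that uses function values only. The lower bound holds for smooth objectives and randomized algorithms that see derivatives of all orders, so no $\mathrm{poly}(d,\ln(1/\varepsilon))$ method exists. With noisy function values, the same algorithm has regret $d^{O(\ln(1/a))}T^{1/2+a}$ for every fixed $a\in(0,1/2)$. Hidden convex bandits therefore have the same optimal regret exponent as convex bandits. The main tool is a hierarchy of envelopes, each of which turns a problem of radius $R$ into an almost convex one at the price of solving problems of radius about $R^2$.

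## 1. Introduction

*Hidden convex optimization* is the following problem. Let $X\subset\mathbb R^d$ be a convex set and let $F=H\circ c$, where $c$ is an invertible map of $X$ onto a convex set and $H$ is convex. An algorithm chooses points of $X$, receives information about $F$ at these points, and tries to minimize $F$. This structure appears in reinforcement learning, where $c$ maps a policy to its occupancy measure (Zhang et al. 2020). It also appears in pricing, where $c$ maps prices to demands (Roth et al. 2016), and in performative prediction, where $c$ maps a model to the distribution that it induces (Chen et al. 2024).

We study the black-box version, in which $H$ and $c$ are both unknown, $c$ has a Lipschitz Jacobian, and $c(x)$ is never observed. For convex objectives, two facts are classical. Exact function values give an $\varepsilon$-minimizer after $\mathrm{poly}(d,\ln(1/\varepsilon))$ queries (Nemirovski and Yudin 1983). Noisy function values give regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ (Agarwal et al. 2013). We ask how much of this survives an unknown change of variables.

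One line of work observes the hidden variable, possibly with noise, and uses these observations to translate between the two spaces (Roth et al. 2016, Chen et al. 2024, Miao and Wang 2024). For example, Miao and Wang (2024) obtain $\tilde O(\mathrm{poly}(d)\sqrt T)$ regret for pricing when demands are observed and revenue is smooth and strongly concave in demand. Such translations are unavailable when only $F$ is observed.

A second line of work runs local methods in the original variables. It gives $\tilde O(1/\varepsilon)$ gradient evaluations for smooth objectives and $\tilde O(1/\varepsilon^3)$ subgradient evaluations for weakly convex ones (Zhang et al. 2020, Fatkhullin et al. 2024, 2025). These bounds are dimension-free and do not require $c$ to be smooth. To our knowledge, even for smooth $c$ and with dimension factors allowed, no general bound subpolynomial in $1/\varepsilon$ was known. Nor was there a lower bound excluding an analogue of the ellipsoid method.

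### 1.1. Local methods with polynomially many steps

Local methods converge because any point can be joined to a minimizer by the preimage of a segment. Moving a fraction $\sigma$ along this curve removes a fraction $\sigma$ of the optimality gap. A straight step misses the curve by about $\sigma^2$. When the gap is $\varepsilon$, the gain $\sigma\varepsilon$ outweighs this error only if $\sigma\lesssim\varepsilon$, which leads to about $1/\varepsilon$ steps.

Solving each local subproblem by cutting planes does not reduce the number of steps. Noise makes matters worse, because the gain of one step is of order $\varepsilon^2$, far below the accuracy $\varepsilon$ that $\varepsilon^{-2}$ samples provide.

### 1.2. Cutting-plane methods at nested scales

Take several points in a ball of radius $R$ and average them once in the original variables and once in the hidden variables. The first-order terms of $c$ cancel, so the two results are only $O(R^2)$ apart. Convexity thus fails by a small *displacement*. The displacement matters because $F$ may be very steep across a thin, curved valley.

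We remove the steepness by replacing the objective with an envelope, which at each point looks for a better point within a distance $\rho$ slightly larger than $R^2$. This envelope is convex up to a small relative error, so cutting planes can minimize it. Evaluating it is another hidden convex problem, of radius $\rho$. The radius is essentially squared at each level, and the recursion ends after about $\ln\ln(1/\varepsilon)$ levels.

Each level multiplies the cost by a polynomial in $d$. One might hope to save this factor by reusing the solutions of inner problems. Our lower bound shows that this is impossible: a smooth map can move an inner valley independently, by about $R^2$, at locations that are $R$ apart.

### 1.3. Summary of our contributions

**Quasi-polynomial query complexity.** Our algorithm finds an $\varepsilon$-minimizer with $(d\ln(1/\varepsilon))^{O(\ln\ln(1/\varepsilon))}$ function values and arithmetic operations (Theorem 1). The objective need not be differentiable. The bound extends to functional constraints without any constraint qualification (Corollary 1).

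**The optimal regret exponent.** The algorithm tolerates evaluation errors proportional to the suboptimality of the queried point. Under bandit feedback, poor points therefore need few samples, and the regret is $(d\ln T)^{O(\ln\ln T)}\sqrt T$ (Theorem 2).

**A matching lower bound on queries.** If $\ln(1/\varepsilon)\ge Cn2^n\ln d$ and $n\le d/2$, every randomized algorithm needs $\lfloor d/n\rfloor^n$ queries (Theorem 3). This matches Theorem 1 up to a constant factor in the exponent (Corollary 2).

### 1.4. Other related works

Ghai et al. (2022) and Barakat et al. (2026) study adversarial hidden convex losses, the latter also with bandit feedback. They rely on an equivalence between gradient descent and mirror descent, which imposes a compatibility condition on the map. We impose no such condition, but our objective is fixed. Zeroth-order methods for quasar-convex functions (Gbaguidi and Hermant 2026) use an inequality along straight lines to the minimizer, which curved valleys violate. Davis et al. (2024) exploit valley structure under fourth-order growth. General Lipschitz bandit algorithms (Kleinberg et al. 2008) apply here, but their worst-case regret exponent tends to one as $d$ grows. Criscitiello et al. (2023) pose the related question of an ellipsoid method for geodesically convex functions on a known manifold.

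Our proofs use several existing ideas. Miao and Wang (2024) pair two prices so that the first-order terms of an unknown demand map cancel in the average, and Lemma 1 is the many-point form of that estimate. Lemma 2 is a version of Polyak's (2001) convexity principle. Contraction along hidden segments is taken from Zhang et al. (2020) and Fatkhullin et al. (2024), and Criscitiello et al. (2023) also reduce a global problem to a sequence of small balls. Convex minimization from inexact values goes back to Nemirovski and Yudin (1983); see also Belloni et al. (2015). We prove the relative-error version that we need. The sampling rule is a standard relative-error stopping rule (see Mnih et al. 2008). The lower bound uses shifted grids as in Chan (1998) and local smoothing of a maximum as in Guzmán and Nemirovski (2015).

## 2. Problem Formulation and Assumptions

Throughout, $d\ge2$ and $\varepsilon\in(0,1/2]$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $C$ denotes absolute constants. We write $F^*=\min_XF$.

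### 2.1. Admissible algorithms and regret

An algorithm chooses each point $x_t\in X$ from its earlier observations and its internal randomness. With *exact feedback* it observes $F(x_t)$ and must output an $\varepsilon$-minimizer, that is, a point $x\in X$ with $F(x)\le F^*+\varepsilon$.

With *bandit feedback* it observes $F(x_t)+\xi_t$, where $\xi_t$ is centered and $1$-sub-Gaussian given the past and $x_t$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(F(x_t)-F^*\big).$$

### 2.2. Assumptions

**Assumption 1 (Domain and objective).** The set $X$ is compact and convex, has diameter at most $1$, and contains a ball of radius $r_0$. The algorithm is given $r_0$, a point of $X$, and a separation oracle for $X$. The function $F:X\to[0,1]$ is $1$-Lipschitz.

These conditions are normalizations. Rescaling $F$ only changes $\varepsilon$, and both $\varepsilon$ and $r_0$ enter the query bound through a logarithm.

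**Assumption 2 (Hidden convexity).** We have $F=H\circ c$, where $c:X\to\mathbb R^d$ has a convex image and $H$ is convex on that image. The map $c$ has a $\beta$-Lipschitz Jacobian in operator norm and satisfies $\|c(x)-c(y)\|\ge\mu\|x-y\|$ for some $\mu>0$. The algorithm knows only a number $\kappa\ge\max\{1,\beta/\mu\}$.

Assumption 2 is the hidden convexity condition of Fatkhullin et al. (2024), together with smoothness of the map. The function $H$ need not be smooth or strongly convex.

Our bounds are expressed through
$$\ell=\ln\frac{d\kappa}{r_0\varepsilon},\qquad \Gamma(\varepsilon)=\kappa\,(d\ell)^{\ln(2+\ell/\ln d)}.$$
Since $r_0\le1/2$, we have $\ell\ge2$. The inequality $\ln y\le ay+\ln(1/a)$ and the fact that $\ln^2\ell=o(\ell)$ give, for every $a\in(0,1)$,
$$\Gamma(\varepsilon)\le C_a\,\kappa\,d^{\,2+\ln(1/a)}e^{2a\ell},\tag{1}$$
where $C_a$ depends only on $a$.

## 3. Balanced Points and the Envelope

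This section collects the geometry used by the algorithm. Proofs of all results are in the supplementary material.

### 3.1. Balanced points

Given $y_1,\dots,y_q\in X$ and probability weights $p_i$, their *balanced point* is
$$z=c^{-1}\Big(\sum_ip_ic(y_i)\Big).$$
A set $K\subseteq X$ is *$c$-convex* if $c(K)$ is convex. A function $f$ on such a set is *$c$-convex* if $f\circ c^{-1}$ is convex. In that case, balanced points of points in $K$ lie in $K$ and satisfy $f(z)\le\sum_ip_if(y_i)$.

**Lemma 1.** Let $\bar y=\sum_ip_iy_i$ and $V=\sum_ip_i\|y_i-\bar y\|^2$. Then $\|z-\bar y\|\le\kappa V/2$.

**Lemma 2.** If $\kappa\rho\le1/2$, then $X\cap\mathbb B(x,\rho)$ is $c$-convex, and $y\mapsto\|y-x\|^2$ is $c$-convex on it.

Lemma 2 lets us restrict a problem to a small ball and add a radial penalty while keeping it exactly hidden convex. Neither lemma uses the boundedness of $X$.

### 3.2. The envelope

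For $L,\rho>0$ and a function $f$ on $K$, define
$$\psi_\rho(w)=\exp\Big(L\frac{\|w\|^2}{\rho^2}-L\Big),\qquad \hat f(x)=\min_{y\in K}\max\{f(y),\psi_\rho(y-x)\},\quad x\in K.\tag{2}$$

**Lemma 3.** Let $K\subseteq X$ be compact, convex, $c$-convex, and contained in a ball of radius $R$. Let $f:K\to[e^{-L},1]$ be continuous and $c$-convex, and let $\rho\ge\kappa R^2$. Then $\hat f\le f$, and every minimizer in (2) lies in $\mathbb B(x,\rho)$. Moreover, there is a convex function $g$ on $K$ such that
$$\min_Kf\le g\le\hat f\le\exp(2L\kappa R^2/\rho)\,g.$$

The error in Lemma 3 is multiplicative and does not depend on the slope of $f$. This is why the penalty is exponential.

## 4. Algorithm Design and Theoretical Results

The algorithm has four routines. **Cut** minimizes a convex function up to a constant factor. **Refine** turns a constant factor into any desired accuracy. **Nest** applies these two routines recursively to envelopes on a small ball. **Walk** moves that ball across $X$.

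We replace $F$ by $(1+F)/2$ in this section, so that $1/2\le F\le1$. This halves all optimality gaps.

For a positive function $f$, a *$\gamma$-oracle* answers a query $x$ with a number $\tilde f(x)$ such that $|\tilde f(x)-f(x)|\le\gamma f(x)$. The errors may be adaptive and may differ between repeated queries. An *$\alpha$-solution* of $f$ on $K$ is a pair $(x,v)$ with $x\in K$ and
$$f(x)\le v\le(1+\alpha)\min_Kf.$$

**Table 1.** Summary of constants. Here $C_0\ge 5$ is a sufficiently large absolute constant.

| Constant | Value | Role |
|---|---|---|
| $L$ | $C_0\ell$ | logarithmic range of values |
| $P$ | $\lceil100dL\rceil$ | base of polynomial factors |
| $\theta$ | $P^{-8}$ | accuracy of inner problems |
| $k$ | $\lceil\log_2(L/\ln P)\rceil$ | depth of the recursion |
| $R_j$ | $\kappa^{-1}P^{-9-2^j}$ | radius at level $j$ |
| $\omega_j$ | $(\theta/6)^{k-j}$ | loss of accuracy below level $j$ |
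| $\sigma$ | $R_0/(2\kappa)$ | step fraction in Walk |
| $\vartheta$ | $\theta\omega_0\sigma/600$ | required oracle accuracy |

Section B.1 verifies that
$$R_{j+1}=\kappa P^9R_j^2,\qquad 2R_k\le\theta e^{-L},\qquad e^{-L}\le\frac{\vartheta\varepsilon r_0}{24},\qquad \max\{\kappa P^{k+1},\vartheta^{-1}\}\le\Gamma(\varepsilon)^C.\tag{3}$$

### 4.1. Cutting planes from relative evaluations

Cut is an ellipsoid method. To find a cut, it climbs to an approximate local *maximum* of the shifted objective multiplied by a Gaussian weight. At such a point, every subgradient is close to a known radial vector.

**Algorithm 1: Cut.** The input is a convex body $K$, a ball $E\supseteq K$, and an oracle $\tilde g$. Put $h=P^{-5}$ and repeat the following round $P^2$ times.

1. Choose affine coordinates in which $E$ is the unit ball. If a point about to be queried in this round is outside $K$, let $\mathbf n$ be the outward unit normal of a separating hyperplane and go to step 5.
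2. Query the center and put $b=0.9\,\tilde g(0)$. The *score* of a queried point $y$ is $(\tilde g(y)-b)\exp(-P^2\|y\|^2)$. Start at $y=0$.
3. Query the $2d$ points $y\pm he_i$. If one of their scores exceeds $1+P^{-6}$ times the recorded score of $y$, move there and repeat this step.
4. Put $\mathbf n=y/\|y\|$, or $\mathbf n=e_1$ if $y=0$.
5. Replace $E$ by the smallest ellipsoid containing $\{z\in E:\langle\mathbf n,z\rangle\le1/(2d)\}$.

Return the queried center with the smallest answer, together with that answer.

**Lemma 4.** Suppose the initial ball has radius $R$ and $K$ contains a ball of radius $e^{-L}R$. Given a $P^{-7}$-oracle for a convex function $g:K\to[e^{-L},1]$, Cut makes at most $P^9$ queries and returns an answer $v\le1.13\inf_Kg$.

### 4.2. Refinement by subtracting a baseline

A constant-factor solution of $f-b$ is an accurate solution of $f$ when $b$ is close to the minimum.

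**Algorithm 2: Refine$(\mathcal A,K,f,\alpha)$.** Start with $b=0$.

1. Compute $(x,v)=\mathcal A(K,f-b)$.
2. If $v\le\alpha b$, return $(x,b+v)$. Otherwise set $b\leftarrow b+v/2$ and go to step 1.

**Lemma 5.** Let $\alpha\in(0,1]$ and $f^*=\min_Kf>0$. Suppose $\mathcal A$ returns a $1/5$-solution of $f-b$ whenever $0\le b\le(1-\alpha/6)f^*$. Then Refine uses only such baselines, so that $f-b\ge\alpha f/6$ on $K$. The gap $f^*-b$ at least halves between calls, and Refine returns an $\alpha$-solution after at most $1+\log_2(6/\alpha)$ calls.

### 4.3. The nested procedure

A pair $(K,f)$ is a *level-$j$ instance* if it has the following properties.

- The set $K\subseteq X$ is compact, convex and $c$-convex, and has a separation oracle. It lies in a known ball of radius $R_j$ and contains a ball of radius $2^{-j}r_0R_j$.
- We have $0<f\le1$ and $f=\max\{F-b,\varphi\}$, where $b$ is a constant and $\varphi$ is continuous, convex and $c$-convex on $K$.

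For $j<k$ and $x\in K$, its *child at $x$* is
$$K_x=K\cap\mathbb B(x,R_{j+1}),\qquad f_x(y)=\max\{f(y),\psi_{R_{j+1}}(y-x)\}.$$
One query to $f$ answers one query to $f_x$, by taking the maximum with the known penalty.

**Algorithm 3: Nest$_j(K,f)$.**

1. If $j=k$, run Cut on $K$ with the oracle for $f$. From its output $(x,v)$, return $(x,1.01v)$.
2. If $j<k$, run Cut on $K$. To answer a query $x$, compute $(y,v)=\mathrm{Refine}(\mathrm{Nest}_{j+1},K_x,f_x,\theta)$ and report $v$. Return the pair $(y,v)$ belonging to the query that Cut selects.

**Lemma 6.** Let $(K,f)$ be a level-$j$ instance with $f\ge e^{-L}/\omega_j$. Given a $\theta\omega_j$-oracle, $\mathrm{Nest}_j$ returns a $1/5$-solution after at most $P^{10(k-j+1)}$ queries to $f$.

Every inner problem is solved to the same relative accuracy $\theta$, however small its radius. Each level therefore costs only a power of $P$, both in queries and in oracle accuracy. The second fact is what keeps the regret near $\sqrt T$.

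### 4.4. Global search and the main algorithm

**Algorithm 4: Walk$(X,f)$.** Start at any $x_0\in X$. For $i=0,\dots,\lceil2L/\sigma\rceil-1$, compute
$$(x_{i+1},v_{i+1})=\mathrm{Refine}\big(\mathrm{Nest}_0,\ X\cap\mathbb B(x_i,R_0),\ f,\ \sigma/100\big).$$
Return the last pair.

**Lemma 7.** Let $f=F-b$ satisfy $\varepsilon/24\le f\le1$. Given a $\vartheta$-oracle, Walk returns a $1/5$-solution of $f$ on $X$ after at most $\Gamma(\varepsilon)^C$ queries.

The main algorithm is $\mathrm{Refine}(\mathrm{Walk},X,F,\varepsilon/2)$.

## 5. Query Complexity and Regret Analysis

We now return to the original normalization of $F$.

**Theorem 1.** Under Assumptions 1 and 2, the main algorithm finds an $\varepsilon$-minimizer using at most $\Gamma(\varepsilon)^C$ exact function values. The same bound holds for separation calls and real arithmetic operations, counting exponentials and square roots as single operations.

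**Corollary 1.** Let $F_0,\dots,F_q$ satisfy Assumptions 1 and 2 with the same map $c$. Let $\gamma_i\in[0,1]$, and suppose that $\min\{F_0(x):F_i(x)\le\gamma_i\text{ for }1\le i\le q\}$ is feasible with value $v^*$. Then $\Gamma(\varepsilon)^C$ evaluations of $(F_0,\dots,F_q)$ suffice to find $x$ with $F_0(x)\le v^*+\varepsilon$ and $F_i(x)\le\gamma_i+\varepsilon$ for all $i\ge1$.

**Theorem 2.** Under Assumptions 1 and 2, for every $T\ge4$ and $\delta\in(0,1)$, there is a bandit algorithm such that, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le\Gamma(T^{-1/2})^C\,\ln(T/\delta)\,\sqrt T.$$

Suppose that $\kappa$ and $1/r_0$ are polynomial in $d$, and take $\delta=1/T$. By (1), the expected regret is $O_a(d^{O(\ln(1/a))}T^{1/2+a})$ for every $a\in(0,1/2)$. The exponent $1/2$ is already necessary for convex objectives (Shamir 2013).

The idea behind Theorem 2 is as follows. In a call to Walk with baseline $b$, put $\Delta=F^*-b$. Estimating $F(x)-b$ to relative accuracy $\vartheta$ takes about $\vartheta^{-2}(F(x)-b)^{-2}$ plays, each with regret at most $F(x)-b$. A query thus costs about $\vartheta^{-2}/\Delta$ at most, wherever it is made. The gaps $\Delta$ decrease geometrically and stop at order $T^{-1/2}$.

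## 6. Lower Bound

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $1\le n\le d/2$ be an integer and suppose that $\ln(1/\varepsilon)\ge Cn2^n\ln d$. Consider a randomized algorithm on $X=\mathbb B(0,1/2)$ that makes fewer than $\lfloor d/n\rfloor^n$ queries, each returning the value and all derivatives of the objective. There is a $C^\infty$ objective with $1$-Lipschitz gradient, satisfying Assumptions 1 and 2 with $\kappa=1$, on which the algorithm outputs an $\varepsilon$-minimizer with probability at most $1/10$.

Let $\mathsf Q(d,\varepsilon)$ be the least number of function values with which a randomized algorithm succeeds with probability at least $1/2$ on every instance with $X=\mathbb B(0,1/2)$ and $\kappa=1$.

**Corollary 2.** For a sufficiently large $C$ and all $d^C\le1/\varepsilon\le e^d$,
$$\mathsf Q(d,\varepsilon)=d^{\,\Theta(\ln\log_d(1/\varepsilon))}.$$
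The same holds for smooth objectives when all derivatives are returned. In particular, $\mathsf Q(d,e^{-d})=d^{\Theta(\ln d)}$.

### 6.1. The hard instances

Put $m=\lfloor d/n\rfloor$, $N=m^n$ and $M=C_1d^5N^2$, with $C_1$ a large absolute constant. Index $nm$ of the coordinates by pairs $(j,i)\in[n]\times[m]$, and call $j$ the *level*. Write $x_{<j}$ for the coordinates of levels below $j$. Define
$$s_1=1,\qquad a_j=s_j^2/M,\qquad\tau_j=a_j/M,\qquad s_{j+1}=\tau_j/M,$$
$$w_n=1,\qquad w_{j-1}=w_j\tau_j/4,\qquad\nu=w_0.$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ that equals $1$ on $[\frac1{2(d+1)},1-\frac1{2(d+1)}]$ and satisfies $|\chi'|\le Cd$ and $|\chi''|\le Cd^2$. For $j\ge2$, a *cell of level $j$* is a pair $Q=(q,z)\in\{0,\dots,d\}\times\mathbb Z^{(j-1)m}$, with bump function
$$\chi_Q(p)=\prod_l\chi\Big(\frac{p_l}{s_j}-z_l-\frac q{d+1}\Big).$$
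Level 1 has a single cell, whose bump is identically one. At each level the following hold.

- **(B1)** Each support has $\ell_\infty$-diameter at most $s_j$.
- **(B2)** Each point lies in at most $d+1$ supports.
- **(B3)** At each point, some bump equals one.

For (B2), supports with the same $q$ are disjoint. For (B3), each coordinate excludes at most one of the $d+1$ values of $q$.

Let the coefficients $\zeta_{j,i,Q}$ be independent and uniform on $[-1,1]$. Define $c(x)=x-G(x)$, where
$$G_{j,i}(x)=a_j\sum_{Q\text{ of level }j}\zeta_{j,i,Q}\,\chi_Q(x_{<j})$$
and the remaining coordinates of $G$ vanish. Finally, put
$$\Phi(u)=\max_{j,i}w_j|u_{j,i}|,\qquad H_0(u)=\mathbb E_\eta\max_{j,i}|w_ju_{j,i}+\nu\eta_{j,i}|,\qquad F=\frac\nu M\,H_0\circ c.$$
Here the $\eta_{j,i}$ are independent, with a fixed even $C^\infty$ density supported in $[-1,1]$.

**Lemma 8.** For every choice of the coefficients, $F$ has the regularity stated in Theorem 3. The map $c$ is $3/2$-Lipschitz, $\|c\|\le1$ on $X$, and $c^{-1}(0)\in X$. Also, $\Phi\le H_0\le\Phi+\nu$.

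### 6.2. Why each level multiplies the number of queries

Call $(j,i)$ *active* at $x$ if $w_j|c_{j,i}(x)|\ge\Phi(c(x))-2\nu$. Deleting an inactive coordinate from the maximum in $H_0$ leaves $F$ unchanged near $x$. Say that $x$ *solves level $j$* if $|c_{j,i}(x)|\le\tau_j$ for every $i$.

Fix a deterministic algorithm with queries $x^1,\dots,x^{N-1}$ and output $x^N$. The next lemma says that it cannot make a coordinate small, or nearly tied with another, unless that coordinate has been active nearby.

**Lemma 9.** With probability at least $9/10$, the following holds for all $t\le N$ and all $(j,i)$. If $|c_{j,i}(x^t)|$ is within $\tau_j$ of $0$, or of $|c_{j,i'}(x^t)|$ for some $i'\ne i$, then $(j,i)$ is active at some $x^{t'}$ with $t'<t$ and $\|x^{t'}_{<j}-x^t_{<j}\|_\infty\le s_j$.

For $1\le j\le n+1$, join $t,t'\in[N]$ when $\|x^t_{<j}-x^{t'}_{<j}\|_\infty\le s_j$. Call the connected components *$j$-clusters*. Each $(j+1)$-cluster is contained in a $j$-cluster.

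**Lemma 10.** On the event of Lemma 9, suppose that $x^t$ solves level $j\le n$. Then the $j$-cluster of $t$ contains $m$ indices smaller than $t$ that lie in distinct $(j+1)$-clusters. If $j<n$, each of the corresponding points solves level $j+1$.

An $\varepsilon$-minimizer solves level 1, so repeated use of Lemma 10 produces $m^n$ earlier queries.

## 7. Conclusion

An unknown smooth change of variables raises the query complexity of convex optimization from polynomial to quasi-polynomial, and it leaves the optimal regret exponent unchanged. The upper and lower bounds share one mechanism: a problem of radius $R$ contains polynomially many separate problems of radius about $R^2$.

Three questions remain. We have not determined the constant in the exponent of Corollary 2. Our bounds do not match when $d$ is fixed and $\varepsilon\to0$. Finally, Theorem 3 concerns query complexity, and it does not decide whether the subpolynomial factor in Theorem 2 can be replaced by $\mathrm{poly}(d,\ln T)$.

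# Supplementary Material

## A. Proofs of results in Section 3

### A.1. Proof of Lemma 1

Taylor's formula gives $c(y_i)=c(\bar y)+J_c(\bar y)(y_i-\bar y)+r_i$ with $\|r_i\|\le\beta\|y_i-\bar y\|^2/2$. The linear terms cancel on averaging. Hence
$$\mu\|z-\bar y\|\le\|c(z)-c(\bar y)\|\le\beta V/2.\qquad\square$$

### A.2. Proof of Lemma 2

Let all $y_i$ lie in $X\cap\mathbb B(x,\rho)$. The variance identity gives $\|\bar y-x\|^2+V=\sum_ip_i\|y_i-x\|^2\le\rho^2$. By Lemma 1,
$$\|z-x\|^2\le\|\bar y-x\|^2+\Big(\kappa\rho+\frac{\kappa^2\rho^2}4\Big)V\le\sum_ip_i\|y_i-x\|^2\le\rho^2.$$
This proves both claims. $\square$

### A.3. Proof of Lemma 3

Taking $y=x$ in (2) gives $\hat f\le f\le1$. Since $\psi_\rho(w)>1$ for $\|w\|>\rho$, every minimizer lies in $\mathbb B(x,\rho)$. Clearly $\hat f\ge\min_Kf$.

Let $\bar x=\sum_ip_ix_i$ with $x_i\in K$, and let $y_i$ attain $\hat f(x_i)$. The balanced point $z$ of the $y_i$ lies in $K$, and
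$$f(z)\le\sum_ip_if(y_i)\le\sum_ip_i\hat f(x_i).$$
We have $V\le R^2$, so $\|z-\bar y\|\le\kappa R^2/2\le\rho$. Also $\|\bar y-\bar x\|\le\rho$. It follows that $\|z-\bar x\|^2\le\|\bar y-\bar x\|^2+2\rho\kappa R^2$. Writing $\gamma=2L\kappa R^2/\rho$ and using the convexity of $\psi_\rho$, we obtain
$$\psi_\rho(z-\bar x)\le e^\gamma\psi_\rho(\bar y-\bar x)\le e^\gamma\sum_ip_i\hat f(x_i).$$
Thus $\hat f(\bar x)\le e^\gamma\sum_ip_i\hat f(x_i)$. Let $g(x)$ be the infimum of $\sum_ip_i\hat f(x_i)$ over all finite convex combinations equal to $x$. This function is convex and satisfies the stated inequalities. $\square$

## B. Proofs of results in Section 4

### B.1. Verification of (3)

Note that $L\ge10$ and $P\ge2000$. The first relation is immediate. The second follows from $P^{2^k}\ge e^L$.

Put $\lambda=L/\ln P$. Since $\ln P\le(2+\ln(101C_0))\ell$, the number $\lambda$ exceeds any prescribed constant when $C_0$ is large. As $k\le1+\log_2\lambda$, we may assume $9k+19\le\lambda/2$. Table 1 gives $\vartheta^{-1}\le\kappa^2P^{9k+19}$. Therefore, for $C_0\ge8$,
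$$\ln\frac{24}{\vartheta\varepsilon r_0}\le\frac L2+4\ell\le L.$$
The last relation follows from $k+1=O(\ln(2+\ell/\ln d))$ and $\ln P=O(\ln(d\ell))$.

Since $\vartheta\le2^{-k}$, we also have $2^{-k}r_0\ge e^{-L}$. The domain of every level-$j$ instance therefore meets the condition of Lemma 4.

### B.2. Proof of Lemma 4

Put $\gamma=P^{-7}$ and consider one round, in its affine coordinates.

*Length of the ascent.* The initial score is $0.1\tilde g(0)\ge e^{-L}/20$, and the score at any $y$ is at most $2\exp(-P^2\|y\|^2)$. Scores increase along the ascent, and $40e^L\le e^{2L}$. Hence every visited point has $\|y\|\le\sqrt{2L}/P$, and there are at most $4LP^6$ moves. A round thus makes at most $P^7$ queries.

Every candidate query has norm at most $\sqrt{2L}/P+h\le1/(2d)$. Consequently, a cut produced by step 1 removes no point of $K$.

*Validity of the other cuts.* Suppose the ascent stops at $y$, and put $U=\tilde g(y)-b$. Then $U\ge0.1\tilde g(0)=b/9$. The stopping rule gives
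$$\tilde g(y\pm he_i)-b\le Ue^{w},\qquad w=\pm2P^2hy_i+P^2h^2+P^{-6},\qquad|w|\le hP^2/2.$$
The answers at $y$ and its neighbors are at most $11U$, so their errors are at most $12\gamma U$.

All neighbors of $y$ lie in $K$. Thus $y$ is an interior point, and $g$ has a subgradient $s$ there. Using $e^w-1\le w+w^2$, we get
$$\pm hs_i\le g(y\pm he_i)-g(y)\le U(w+w^2+24\gamma).$$
The two signs together yield
$$|s_i/U-2P^2y_i|\le P^{-3}+P^{-1}+\tfrac14P^{-1}+24P^{-2}\le2/P.$$
Any point $z\in K\cap E$ removed by the cut satisfies $\langle y,z-y\rangle\ge0$, because $\|y\|\le1/(2d)$. This includes the case $y=0$. Since $\|z-y\|\le2$,
$$g(z)-b\ge g(y)-b+\langle s,z-y\rangle\ge U\big(1-12\gamma-4\sqrt d/P\big)>0.\tag{4}$$

*Volume.* The smallest ellipsoid containing $\{z:\|z\|\le1,\ \langle\mathbf n,z\rangle\le1/(2d)\}$ has an explicit formula, and its volume is at most $e^{-1/(20d)}$ times that of the unit ball (Grötschel et al. 1988, Section 3.3). After $P^2$ rounds, the volume has therefore fallen below $e^{-3dL}$ times its initial value.

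Fix any $x\in K$. The set $S=x+\frac{e^{-L}}{100}(K-x)\subseteq K$ contains a ball of radius $e^{-3L}R$, and convexity gives $g\le1.01g(x)$ on $S$. Some point of $S$ must be removed. By (4), the answer at the center in that round is at most $1.01g(x)/0.9\le1.13g(x)$. Taking the infimum over $x$ completes the proof. $\square$

### B.3. Proof of Lemma 5

Write $\Delta=f^*-b$. A valid call returns $\Delta\le v\le1.2\Delta$, so the next gap lies in $[0.4\Delta,0.5\Delta]$. If the routine continues, then $b<v/\alpha$, which gives $f^*=b+\Delta\le2.2\Delta/\alpha$. The next gap is therefore at least $0.4\alpha f^*/2.2\ge\alpha f^*/6$.

By induction, all calls are valid, and their number is as stated. On termination,
$$f(x)\le b+v\le(1+\alpha)b\le(1+\alpha)f^*.\qquad\square$$

### B.4. Proof of Lemma 6

We use downward induction on $j$ and write $f^*=\min_Kf$.

Let $j=k$. The function $g=\max\{\max_KF-b,\varphi\}$ is convex and at most $1$. By the Lipschitz property of $F$ and (3),
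$$f\le g\le f+2R_k\le(1+\theta)f.$$
The oracle for $f$ is therefore a $2\theta$-oracle for $g$. Lemma 4 gives $v\le1.13(1+\theta)f^*$. Hence $f(x)\le v/(1-\theta)\le1.01v\le1.2f^*$.

Now let $j<k$. We first check that each child is a level-$(j+1)$ instance. By Lemma 2, $K_x$ is $c$-convex. The penalty is an increasing convex function of $\|y-x\|^2$, so it is both convex and $c$-convex on $K_x$. It is at most $1$ there. Finally, $K_x$ contains $x+\frac{R_{j+1}}{2R_j}(K-x)$, and hence a ball of radius $2^{-j-1}r_0R_{j+1}$.

For any baseline $0\le b'\le(1-\theta/6)\min_{K_x}f_x$, the pair $(K_x,f_x-b')$ is again a level-$(j+1)$ instance, and
$$f_x-b'\ge\theta f_x/6\ge e^{-L}/\omega_{j+1}.$$
Its oracle error is at most $\theta\omega_jf_x\le\theta\omega_{j+1}(f_x-b')$. By the induction hypothesis and Lemma 5, Refine returns a $\theta$-solution $(y,v)$ of the child after at most $1+\log_2(6P^8)\le P$ calls.

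Apply Lemma 3 with $R=R_j$ and $\rho=R_{j+1}$. The minimum of the child is $\hat f(x)$, and $2L\kappa R^2/\rho=2LP^{-9}\le\theta$. The convex function $g$ of that lemma takes values in $[e^{-L},1]$ and satisfies
$$g(x)\le v\le(1+\theta)e^\theta g(x)\le(1+P^{-7})g(x).$$
Lemma 4 applies, and the selected pair satisfies
$$f(y)\le f_x(y)\le v\le1.13\inf_Kg\le1.13f^*.$$
There are at most $P^{10}$ calls to $\mathrm{Nest}_{j+1}$, which gives the query bound. $\square$

### B.5. Proof of Lemma 7

The set $X\cap\mathbb B(x_i,R_0)$ is $c$-convex by Lemma 2, and it contains $x_i+R_0(X-x_i)$. For each baseline $b'$ allowed in Lemma 5, the function $f-b'$ thus defines a level-0 instance with $\varphi=0$. By (3),
$$f-b'\ge\sigma f/600\ge e^{-L}/\omega_0,\qquad\vartheta f\le\theta\omega_0(f-b').$$
Lemmas 5 and 6 show that each step returns a $\sigma/100$-solution on its ball.

Let $x^*$ minimize $f$ on $X$, with value $f^*$. Let $z$ be the balanced point of $x_i$ and $x^*$ with weights $1-\sigma$ and $\sigma$. Lemma 1 gives $\|z-x_i\|\le\sigma+\kappa\sigma/2\le R_0$. Setting $v_0=1$ and using $f(x_i)\le v_i$, we obtain
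$$v_{i+1}\le(1+\sigma/100)\big((1-\sigma)v_i+\sigma f^*\big)\le(1-0.99\sigma)v_i+1.01\sigma f^*.$$
Since $f^*\ge e^{-L}$, the last value is at most $e^{-1.98L}+1.03f^*\le1.2f^*$. The number of queries is at most
$$\lceil2L/\sigma\rceil\,\big(1+\log_2(600/\sigma)\big)\,P^{10(k+1)}\le\Gamma(\varepsilon)^C.\qquad\square$$

## C. Proofs of results in Section 5

### C.1. Proof of Theorem 1

Use the normalization of Section 4. With $\alpha=\varepsilon/2$, every baseline allowed in Lemma 5 satisfies $F^*-b\ge\varepsilon F^*/12\ge\varepsilon/24$. Lemma 7 therefore applies to every call. After $O(\ell)$ calls, we obtain a point whose normalized gap is at most $\varepsilon/2$, and whose original gap is at most $\varepsilon$.

Each query, separation test and ellipsoid update requires $\mathrm{poly}(d,k)$ further operations. The total is still bounded by a constant power of $\Gamma(\varepsilon)$. $\square$

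### C.2. Proof of Corollary 1

For $v\in[0,1]$, let $\Psi_v=\max\{F_0-v,F_1-\gamma_1,\dots,F_q-\gamma_q\}$. The function $(1+\Psi_v)/2$ satisfies both assumptions. Use Theorem 1 to find an $\varepsilon/2$-minimizer $x_v$ of $\Psi_v$, and accept $v$ if $\Psi_v(x_v)\le\varepsilon/2$.

Every $v\ge v^*$ is accepted. Starting from $[0,1]$, bisection thus maintains an interval $[v_-,v_+]$ with $v_-\le v^*$ and $v_+$ accepted. Once its length is at most $\varepsilon/2$, the point $x_{v_+}$ has the required properties. $\square$

### C.3. Proof of Theorem 2

Normalize as in Section 4, transforming the observations in the same way. Run the main algorithm with $\varepsilon=T^{-1/2}$ and play its output in any remaining rounds.

Put $\iota=\ln(2T^2/\delta)$ and $\epsilon_r=\sqrt{2\iota/r}$. By the sub-Gaussian martingale inequality and a union bound, with probability at least $1-\delta$ the average noise on every interval of $r$ rounds, for every $r\le T$, is at most $\epsilon_r$ in absolute value. We work on this event.

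When Walk queries $f=F-b$ at $x$, play $x$ until the mean $\bar f_r$ of the $r$ new observations, minus $b$, satisfies $\epsilon_r\le\vartheta\bar f_r/2$. Report $\bar f_r$. At that time $\epsilon_r\le\vartheta(f(x)+\epsilon_r)/2$, so $\epsilon_r\le\vartheta f(x)$. This implements a $\vartheta$-oracle.

The stopping condition holds as soon as $\epsilon_r\le\vartheta f(x)/3$. A query therefore takes at most $19\iota/(\vartheta f(x))^2$ rounds. Each has normalized regret at most $f(x)$, and $f(x)\ge\Delta=F^*-b$. The normalized regret of a query is thus at most $19\iota/(\vartheta^2\Delta)$.

By Lemma 5, the gaps of successive calls to Walk at least halve and stay at or above $\varepsilon/24$. Hence $\sum1/\Delta\le48/\varepsilon$. Undoing the normalization and using Lemma 7 gives
$$\mathrm{Reg}(T)\le2\,\Gamma(\varepsilon)^C\cdot\frac{19\iota}{\vartheta^2}\cdot\frac{48}\varepsilon+\varepsilon T.$$
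If the horizon ends during the run, the same bound holds, because the run can be completed with exact answers. The theorem follows from (3). $\square$

## D. Proofs of results in Section 6

### D.1. Proof of Lemma 8

By (B2) and $a_j=s_j^2/M$, each coordinate of $G$ and each of its first and second partial derivatives is bounded by $Cd^3/M$. For large $C_1$, it follows that $\|G\|\le1/2$, that $\|J_G\|_{\mathrm{op}}\le1/2$, and that $J_G$ is $1/2$-Lipschitz. We may thus take $\mu=\beta=1/2$. Moreover, $c$ is $3/2$-Lipschitz and $\|c\|\le1$ on $X$.

The equation $c(x)=u$ can be solved level by level, so $c$ is a bijection of $\mathbb R^d$. Lemma 2, applied with domain $\mathbb R^d$, $\kappa=1$ and $\rho=1/2$, shows that $c(X)$ is convex. The point $x=c^{-1}(0)$ satisfies $x=G(x)$ and so lies in $X$.

The function $H_0$ is convex, $1$-Lipschitz and $C^\infty$. Jensen's inequality and the triangle inequality give $\Phi\le H_0\le\Phi+\nu$. Placing one derivative on the density bounds each second partial derivative of $H_0$ by $C/\nu$. On $X$, the function $H_0\circ c$ therefore has values in $[0,2]$, Lipschitz constant at most $3/2$, and Hessian norm at most $Cd/\nu$. Multiplying by $\nu/M$ gives the required bounds. $\square$

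### D.2. Proof of Lemma 9

Fix $(j,i)$ and a cell $Q$ of level $j$. Say that $x$ *visits* $Q$ if $x_{<j}$ lies in the closed support of $\chi_Q$.

Define a modified run of the algorithm as follows. A query that visits $Q$ is answered from the objective with coordinate $(j,i)$ deleted from the maximum. All other queries are answered from $F$. If necessary, extend the algorithm arbitrarily to such answer sequences.

The modified run does not depend on $\zeta_{j,i,Q}$. Indeed, this coefficient affects only $c_{j,i}$, and it has no effect near a point that does not visit $Q$. The true and modified runs also choose the same points up to and including the first visit to $Q$. The event $\mathcal V_Q$ that one of the $N$ points visits $Q$ is therefore the same for both runs. By (B2), applied to the true run,
$$\sum_{Q\text{ of level }j}\Pr(\mathcal V_Q)\le N(d+1).\tag{5}$$

Suppose the conclusion of the lemma fails for $t$ and $(j,i)$. By (B3), there is a cell $Q$ with $\chi_Q(x^t_{<j})=1$. By (B1), the coordinate $(j,i)$ was inactive at every earlier query that visited $Q$. All earlier answers in the two runs thus agree, so $x^t$ equals the $t$-th point $\tilde x$ of the modified run for $Q$.

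Now fix $Q$ and condition on all coefficients except $\zeta_{j,i,Q}$. This determines $\tilde x$, the event $\mathcal V_Q$, and the numbers $c_{j,i'}(\tilde x)$ for $i'\ne i$. If $\chi_Q(\tilde x_{<j})=1$, then $\mathcal V_Q$ holds and $c_{j,i}(\tilde x)$ is uniform on an interval of length $2a_j$. The hypothesis of the lemma confines this variable to at most $2m$ intervals of length $2\tau_j$. Its conditional probability is at most $2m\tau_j/a_j=2m/M$.

Summing over $Q$ by (5), and then over $t$ and $(j,i)$, bounds the failure probability by
$$Nd\cdot N(d+1)\cdot\frac{2m}M\le\frac1{10}.\qquad\square$$

### D.3. Proof of Lemma 10

Let $\mathcal C$ be the $j$-cluster of $t$. For each $i\in[m]$, let $t_i$ be the smallest index in $\mathcal C$ at which $(j,i)$ is active. Since $x^t$ solves level $j$, Lemma 9 shows that $t_i$ exists and that $t_i<t$.

Suppose that $i\ne i'$, that $t_i\le t_{i'}$, and that these two indices lie in the same $(j+1)$-cluster. Write $x=x^{t_i}$ and $x'=x^{t_{i'}}$. Their coordinates of levels at most $j$ differ by at most $Ns_{j+1}$. Each level-$j$ coordinate of $c$ depends only on these coordinates, so it differs between $x$ and $x'$ by at most $\frac32\sqrt d\,Ns_{j+1}\le\tau_j/4$.

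Since $2\nu/w_j\le\tau_j/2$, activity gives
$$|c_{j,i}(x)|\ge|c_{j,i'}(x)|-\tau_j/2,\qquad|c_{j,i'}(x')|\ge|c_{j,i}(x')|-\tau_j/2.$$
Together, these estimates show that $|c_{j,i'}(x)|$ is within $\tau_j$ of $|c_{j,i}(x)|$. By Lemma 9, the coordinate $(j,i')$ is active at an index of $\mathcal C$ smaller than $t_i$. This contradicts the choice of $t_{i'}$. Hence $t_1,\dots,t_m$ lie in distinct $(j+1)$-clusters.

Finally, let $j<n$. Since $(j,i)$ is active at $x^{t_i}$, every $l\in[m]$ satisfies
$$w_{j+1}|c_{j+1,l}(x^{t_i})|\le w_j|c_{j,i}(x^{t_i})|+2\nu\le3w_j<w_{j+1}\tau_{j+1}.$$
Thus $x^{t_i}$ solves level $j+1$. $\square$

### D.4. Proof of Theorem 3

We have $s_{j+1}=M^{-3(2^j-1)}$ and $\tau_j/4\ge s_{j+1}$. Hence $\nu\ge\prod_{j=1}^ns_{j+1}$, which gives $\nu^2/M\ge M^{-12\cdot2^n}$. Since $\ln M=O(n\ln d)$, the hypothesis implies $\varepsilon\le\nu^2/M$ when $C$ is large.

Consider first a deterministic algorithm, padded to exactly $N-1$ queries. If its output $x^N$ is an $\varepsilon$-minimizer, Lemma 8 gives
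$$\Phi(c(x^N))\le H_0(c(x^N))\le H_0(0)+\nu\le2\nu<w_1\tau_1.$$
So $x^N$ solves level 1. On the event of Lemma 9, apply Lemma 10 at levels $1,\dots,n$ in turn. Because the cluster partitions refine one another, after level $j$ we have $m^j$ indices smaller than $N$ in distinct $(j+1)$-clusters. For $j=n$ this gives $N$ distinct indices in $[N-1]$, which is impossible.

Every deterministic algorithm therefore succeeds with probability at most $1/10$ over the coefficients. Averaging over the internal randomness of a randomized algorithm shows that its success probability is at most $1/10$ for some fixed choice of the coefficients. $\square$

### D.5. Proof of Corollary 2

Put $\lambda=\log_d(1/\varepsilon)$. Then $C\le\lambda\le d/\ln d$, so both $\lambda$ and $d$ are large.

For the upper bound, $\ell=\ln(2d/\varepsilon)\le3\lambda\ln d\le3d$. Hence $\Gamma(\varepsilon)\le(3d^2)^{\ln(2+3\lambda)}$, and Theorem 1 gives $d^{O(\ln\lambda)}$ queries.

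For the lower bound, take $n=\lfloor\frac12\log_2\lambda\rfloor$. The hypothesis of Theorem 3 holds for large $\lambda$, and $\lfloor d/n\rfloor\ge\sqrt d$. At least $d^{n/2}=d^{\Omega(\ln\lambda)}$ queries are therefore necessary. $\square$
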